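# Audited SLSGD: The Optimal Cost of Security When Nobody Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-device learning in which a server contacts $k$ of $n$ anonymous workers per epoch and must tolerate $b$ poisoned reports in every epoch. The trimmed mean pays for this tolerance with a squared error of order $(b/k)\sigma^2$, even without attacks and however long training lasts. We determine how much of this cost is unavoidable when the gradient variance $\sigma^2$ is unknown. For $k\ge4b$, among algorithms that keep the guarantee of the trimmed mean under attack, the optimal attack-free error after $T$ epochs is
$$\Theta\Big(\frac bk\,T^{-1/(2b+1)}+\frac bn\Big)\sigma^2,$$
with absolute constants. The upper bound holds in every dimension, for non-IID data and smooth non-convex losses. The same algorithm adapts to the actual number of poisoned workers.

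## 1 Introduction

A server that trains a model on edge devices must choose its defense before it knows whether it will be attacked. SLSGD, proposed by Xie, Koyejo and Gupta [1], makes this choice explicit. Option I averages the local models, Option II takes their $b$-trimmed mean, and both apply a moving average afterwards. The authors find that trimming is needed under attack and unnecessary otherwise. They also suggest that the moving average softens the error that trimming introduces.

We ask whether the server can choose between the two options by itself, and how many epochs this takes. Three features of the setting make it difficult:

- **Anonymous workers.** The server cannot build a reputation for any worker.
- **Non-IID data.** Honest workers with rare data send reports that look like attacks.
- **Unknown scale.** The server does not know how far apart honest reports can be.

We propose Audited SLSGD, which has two ingredients:

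- **Quorum mean.** An attacker can produce outliers in every epoch, but only $b$ at a time. Honest outliers occasionally arrive in larger groups, at a rate determined by their frequency. The server trusts outliers when it has seen enough such groups.
- **Audits.** The server trains with several trimming levels, estimates the gradient of each resulting model with the quorum mean, and keeps the best model.

Throughout, we write
$$\varepsilon_T=\frac bk\,T^{-1/(2b+1)}+\frac bn .$$
Our contributions are as follows:

- We show that no moving average removes the attack-free error $\Omega(b/k)\sigma^2$ of Option II, while Audited SLSGD reduces it to $O(\varepsilon_T)\sigma^2$.
- We show that with $q\le b\le k/4$ poisoned workers per epoch, the error is $O(q/k+\varepsilon_T)\sigma^2$. The algorithm knows neither $q$ nor $\sigma$.
- We prove that every algorithm with error $O(b/k)\sigma^2$ under attack has worst-case attack-free error $\Omega(\varepsilon_T)\sigma^2$.

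## 2 Related Work

The closest results concern the cost of overestimating the number of attackers. Yang, Shi and Li [2] show that a rule which aggregates $k$ vectors and tolerates $b$ of them has worst-case attack-free error at least $\frac b{k-b}$ times their variance. Chen, Zhang and Huang [3] obtain the tight order $\frac b{k-b-q}$ when $q$ vectors are actually corrupted. Both papers derive matching error floors for training with full participation. For sampled workers, Allouah et al. [4] prove a bound with a non-vanishing term proportional to $b/k$, whether or not an attack occurs. Our work differs in two ways:

1. Our server compares many sampled epochs. This replaces the floor $b/k$ by $q/k+\varepsilon_T$. For $k=n\ge 4b$ we recover the order in [2,3].
2. Our lower bound covers servers with unlimited memory and computation, and it identifies the dependence on $T$.

Jain, Orlitsky and Ravindrakumar [5] adapt robust estimators to an unknown corruption level when the error at each level is known. They also show that mean estimation cannot adapt to the corruption level and the variance together. Their attacker has one budget for the whole sample. With a budget per epoch, as in [6] and in the experiments of [1], we show that joint adaptation becomes possible, up to the term $\varepsilon_T$.

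Several tools are borrowed. Shrinking reports radially toward a center follows centered clipping [7]. Choosing truncation levels from the data is standard in robust mean estimation [8]. Selecting a model by its estimated gradient norm follows Ghadimi and Lan [9]. The lower bound uses Le Cam's two-point method. To our knowledge, the quorum test, the attack in the lower bound, and the rate $T^{-1/(2b+1)}$ are new.

## 3 Problem Formulation

As in [1], there are $n$ devices and the objective is
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\frac1n\sum_{i\in[n]}\mathbb E_{z\sim\mathcal D^i}f(x;z).$$

| Notation | Description |
|---|---|
| $k$ | Number of workers selected per epoch, $k\le n$ |
| $b$ | Required tolerance, $1\le b<k/2$ |
| $q$ | Actual number of poisoned reports allowed per epoch, $0\le q\le b$ |
| $\gamma,\alpha,H_t^i$ | Learning rate, moving-average weight, number of local steps |
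| $\mathrm{Trmean}_a$ | Coordinate-wise mean after dropping the $a$ largest and $a$ smallest values |
| $\mathcal A$ | $\{b\}\cup(\{1,2,4,8,\dots\}\cap[b])$ |
| $C$ | An absolute constant, which may change between lines |

### 3.1 Non-IID Local Datasets

The distributions $\mathcal D^i$ may all differ. In each epoch, $k$ distinct workers are selected uniformly at random, independently of the past. They draw fresh independent samples from their own distributions.

### 3.2 Data Poisoning

Workers keep no state, and the server receives each epoch's reports as an unlabeled multiset. Some reports may be forged. The server knows the tolerance $b$ that it must provide, but it does not know $q$.

## 4 Methodology

In an epoch of SLSGD with trimming level $a$, each selected worker runs $H_t^i$ steps of SGD from $x_{t-1}$ and pushes the result. The server sets
$$x_t=(1-\alpha)x_{t-1}+\alpha\,\mathrm{Trmean}_a(\text{pushed models}).$$
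Option I is $a=0$ and Option II is $a=b$. Let $r$ be the smallest odd integer with $r\ge\max\{3,\log_2(|\mathcal A|+1)\}$.

**Algorithm 1 (Audited SLSGD).** Input: $k,b,T,x_0$.

1. For each $a\in\mathcal A\cup\{0\}$:
   - Run SLSGD with level $a$ for $T$ epochs. Draw $x^{(a)}$ uniformly from $x_0,\dots,x_{T-1}$.
   - Audit $x^{(a)}$ $r$ times. An audit collects stochastic gradients $\nabla f(x^{(a)};z)$ for $T+1$ epochs and returns their quorum mean (Definition 3).
   - Score $x^{(a)}$ by the median of the norms of the $r$ results.
2. Output the model $\hat x$ with the smallest score.

The *default schedule* is $H_t^i=1$, $\gamma=1/L$, $\alpha=T^{-1/3}$. The algorithm uses at most $CT\log^2(2b)$ epochs in total. Replacing $T$ by this total changes $\varepsilon_T$ by at most an absolute factor.

### 4.1 Threat Model and Defense Technique

**Definition 1 (Threat Model).** In each epoch, the attacker sees the problem, the past, and the $k$ correct reports. It may replace up to $q$ of these reports by arbitrary values. It does not see future random draws.

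This includes the case of $q$ fixed poisoned workers analyzed in [1].

Let $\tilde V_{t,i}$, for $0\le t\le T$ and $i\in[k]$, be the reports received in an audit. Epoch $0$ supplies a center $c=\mathrm{Trmean}_b(\tilde V_{0,1},\dots,\tilde V_{0,k})$. For a radius $y\ge0$, define
$$\tilde N_t(y)=\#\{i:\|\tilde V_{t,i}-c\|>y\},\qquad \tilde p(y)=\frac1{kT}\sum_{t=1}^T\tilde N_t(y),\qquad \tilde Q_j(y)=\frac1T\sum_{t=1}^T\mathbf 1\{\tilde N_t(y)\ge j\}.$$
Thus $\tilde p$ is the frequency of outliers, and $\tilde Q_j$ is the frequency of epochs with a *quorum* of $j$ outliers.

**Definition 2 (Quorum Test).** For $a\in\mathcal A$, let $m=2a+1$ and $J=\min\{3a,k\}$. Set $\tau_m=0$, and $\tau_j=T^{-1/(2j-m)}$ for $m<j\le J$. Let
$$\chi_a(y)=\min_{m\le j\le J}\max\{\tilde Q_j(y)^{1/j},\tau_j\}.$$
Test $a$ *rejects* the radius $y$ if
$$1536\,\chi_a(y)<\frac{k\,\tilde p(y)}m<1 .$$

**Definition 3 (Quorum Mean).** Let $w(y)=0$ if some test rejects $y$, and $w(y)=1$ otherwise. The quorum mean is
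$$\hat g=c+\frac1{kT}\sum_{t=1}^T\sum_{i=1}^k\frac{\tilde V_{t,i}-c}{\|\tilde V_{t,i}-c\|}\int_0^{\|\tilde V_{t,i}-c\|}w(y)\,dy,$$
where reports equal to $c$ contribute zero.

If no radius is rejected, $\hat g$ is the plain average. The function $w$ has at most $kT$ jumps, so sorting gives $\hat g$ in $O(kT(d+b+\log(kT)))$ arithmetic operations.

**Remark 1.** Here is the intuition for the number $2b+1$, with $k$ and $b$ fixed. Suppose that honest outliers beyond radius $y$ have frequency $p(y)$. Quorums of size $j$ then have frequency about $p^j$, so $\tilde Q_j^{1/j}$ measures $p$. An attacker can complete any group of $j-b$ honest outliers, which inflates this measurement to $p^{1-b/j}$.

Finite variance gives $p(y)\lesssim y^{-2}$, and $\int^\infty y^{-2(1-b/j)}dy$ is finite exactly when $j\ge2b+1$. Quorums of this size appear within $T$ epochs only when $p\gtrsim T^{-1/(2b+1)}$. The larger quorums in Definition 2 keep the constants independent of $b$.

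## 5 Convergence Analysis

We first bound the error without and with poisoning, and then prove a lower bound. All proofs are in the appendix.

### 5.1 Assumptions

**Assumption 1 (Finite Gap).** $\Delta=F(x_0)-\inf F<\infty$.

**Assumption 2 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 3 (Bounded Variance).** For every $x$, if $i$ is uniform in $[n]$ and $z\sim\mathcal D^i$, then $\mathbb E\nabla f(x;z)=\nabla F(x)$ and $\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$.

The parameter $\sigma^2$ covers both sampling noise and heterogeneity. It is not given to the server.

Our negative results use *quadratic problems*, where $d=1$, $x_0=0$ and $f(x;z)=\frac12(x-z)^2$. In this case $\sigma^2$ denotes the variance of the pooled data. If their mean is $\mu$, then $L=1$, $\nabla F(x)=x-\mu$ and $\Delta=\mu^2/2$.

### 5.2 Convergence without Data Poisoning

The cost of trimming is a bias, so averaging over epochs does not remove it.

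**Proposition 1.** Let $n\ge4k/b$ and $q=0$. There is a quadratic problem with $\sigma>0$ on which Option II satisfies
$$\mathbb E|\nabla F(x_t)|^2\ge\frac b{32k}\sigma^2\quad\text{for all }t.$$
This holds for every $\gamma\in(0,1]$, every common number of local steps, and every fixed schedule $\alpha_t\in[0,1]$.

**Theorem 1.** Let $q=0$. Every audit of a model $x$ satisfies $\mathbb E\|\hat g-\nabla F(x)\|^2\le C\varepsilon_T\sigma^2$. With the default schedule, Algorithm 1 satisfies
$$\mathbb E\|\nabla F(\hat x)\|^2\le C\big(L\Delta T^{-2/3}+\varepsilon_T\sigma^2\big).$$

### 5.3 Convergence with Data Poisoning

**Theorem 2.** Let $q\le b$, and set
$$\beta=\begin{cases}q/k+\varepsilon_T,&k\ge4b,\\ bk/(k-2b)^2,&2b<k<4b.\end{cases}$$
Under any attack, every audit of a model $x$ satisfies $\mathbb E\|\hat g-\nabla F(x)\|^2\le C\beta\sigma^2$. With the default schedule, Algorithm 1 satisfies
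$$\mathbb E\|\nabla F(\hat x)\|^2\le C\big(L\Delta T^{-2/3}+\beta\sigma^2\big).$$

**Remark 2.** The audits do not depend on how the models were trained. For any $\gamma$, any $\alpha$, and any heterogeneous $H_t^i$, the proof gives
$$\mathbb E\|\nabla F(\hat x)\|^2\le2\min_a\mathbb E\|\nabla F(x^{(a)})\|^2+C\beta\sigma^2, \tag{1}$$
with $\varepsilon_T$ in place of $\beta$ when $q=0$. In particular, the server competes with the better of Options I and II.

### 5.4 Optimality

**Definition 4 (Security).** Let $K\ge1$. An algorithm is *$K$-secure* if, on every quadratic problem and under every attack with $q\le b$, its output satisfies
$$\mathbb E|\nabla F(\hat x)|^2\le K\Big(\frac bk\sigma^2+\Delta\Big).$$

This requirement is weak, since it does not even ask for progress from $x_0$. For $k\ge4b$, Theorem 2 shows that Algorithm 1 is $K$-secure with an absolute constant $K$.

**Theorem 3.** Consider any randomized $K$-secure algorithm that uses $T$ epochs, and in which each selected worker draws one sample per epoch. There is a quadratic problem with $\sigma>0$ and $\Delta\le\varepsilon_T\sigma^2$ on which, without any attack,
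$$\mathbb E|\nabla F(\hat x)|^2\ge e^{-200K}\,\varepsilon_T\,\sigma^2 .$$
If $n$ is large enough in terms of $b,k,T,K$, the same holds with unlimited local sampling and computation.

The condition on $\Delta$ shows that the error is not caused by a distant initialization. For $k\ge4b$, Theorems 1–3 therefore determine the attack-free cost of security up to absolute constants.

**Remark 3.** When $T\ge(2b)^{2b+1}$, the attacker in Theorem 3 need not choose its victims. It is enough that $b$ of the selected workers, designated before the samples are drawn, see the other reports and forge their own.

## 6 Discussion

The results have different consequences in different scenarios:

- *Small tolerance, large population.* The cost of trimming can be removed at a polynomial rate, down to $b/n$. The rate is $T^{-1/3}$ for $b=1$ and $T^{-1/5}$ for $b=2$.
- *Large tolerance.* Halving the first term of $\varepsilon_T$ takes $2^{2b+1}$ times as many epochs. Until $T$ is exponential in $b$, no secure server improves on the order of the trimmed mean's attack-free error.
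- *Extra information.* The term $T^{-1/(2b+1)}$ in the lower bound needs an unknown $\sigma$ and an attacker who can appear in any epoch. The proof does not apply if $\sigma$ is known, or if attackers are sampled at random from a small fixed group.

We report no experiments. Our constants are large and have not been optimized. The term $q/k$ matches the guarantee of a trimmed mean tuned to the true $q$, but we do not claim that it is optimal for servers with memory.

## 7 Conclusion

A server can learn whether it needs to trim, without identifying workers and without knowing the scale of honest disagreement. The optimal cost of doing so decays as $T^{-1/(2b+1)}$, down to a floor of order $b/n$. The sharp dependence on $K$ remains open, as does the rate against attackers who cannot see honest reports.

## References

1. C. Xie, O. Koyejo, I. Gupta. SLSGD: Secure and efficient distributed on-device machine learning. arXiv:1903.06996, 2019.
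2. Y.-R. Yang, C.-W. Shi, W.-J. Li. On the tension between Byzantine robustness and no-attack accuracy in distributed learning. ICML, 2025.
3. Z. Chen, S. Zhang, H. Huang. Trade-off in estimating the number of Byzantine clients in federated learning. arXiv:2510.04432, 2025.
4. Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk, S. Voitovych. Byzantine-robust federated learning: Impact of client subsampling and local updates. ICML, 2024.
5. A. Jain, A. Orlitsky, V. Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453, 2022.
6. D. Data, S. Diggavi. Byzantine-resilient high-dimensional federated learning. arXiv:2006.13041, 2020.
7. S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
8. G. Lugosi, S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. Annals of Statistics, 2021.
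9. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.

# Appendix: Proofs

## A.1 Proof of Proposition 1

Let $\lfloor nb/(4k)\rfloor$ workers hold the single point $z=1$, and let the others hold $z=0$. The fraction $p$ of ones lies in $[b/(8k),b/(4k)]$. We have $\mu=p$ and $0<\sigma^2\le p$.

After $H$ local steps, worker $i$ pushes $(1-\lambda)x_{t-1}+\lambda z_i$, where $\lambda=1-(1-\gamma)^H$. Hence $x_t$ is a convex combination, with fixed weights, of $x_{t-1}$ and the trimmed mean of the selected $z_i$.

Let $N$ be the number of selected ones. The trimmed mean is zero if $N\le b$. Otherwise it is at most $N/(k-b)\le2N(N-1)/(kb)$. Since $\mathbb EN(N-1)\le k^2p^2$, its expectation is at most $2kp^2/b\le p/2$.

By induction, $\mathbb Ex_t\le p/2$. Therefore $\mathbb E(x_t-p)^2\ge p^2/4\ge b\sigma^2/(32k)$. ∎

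## A.2 Preliminaries

Fix a model $x$. Let $P_i$ be the law of worker $i$'s stochastic gradient, let $P=\frac1n\sum_iP_i$, and let $g=\nabla F(x)$. Write $V_{t,i}$ for the correct reports, listed in order of selection. Each has law $P$.

For any scalar or vector function $h$ that is square integrable under $P$,
$$\mathbb E\Big\|\frac1{kT}\sum_{t=1}^T\sum_{i=1}^kh(V_{t,i})-\mathbb E_Ph\Big\|^2\le\frac{\mathbb E_P\|h-\mathbb E_Ph\|^2}{kT}. \tag{2}$$
Indeed, epochs are independent. The vectors $h_i=\mathbb E_{P_i}h-\mathbb E_Ph$ sum to zero, so each cross term within an epoch equals $-\sum_i\|h_i\|^2/(n(n-1))\le0$.

The next lemma is the usual order-statistics argument, as in [1].

**Lemma 1.** If $\max\{1,q\}\le a<k/2$, the trimmed mean of one epoch's received gradients satisfies
$$\mathbb E\|\mathrm{Trmean}_a-g\|^2\le\min\Big\{\frac k{k-a-q},\ \frac{6ak}{(k-2a)^2}\Big\}\sigma^2 .$$

*Proof.* Work in one coordinate, with correct values $v_1,\dots,v_k$ and average $\bar v$. Replacing $q$ values shifts each order statistic by at most $q$ ranks. So the trimmed mean lies between the average of the $k-a-q$ smallest correct values and that of the $k-a-q$ largest.

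Let $v_S$ be the average over any subset of this size. Cauchy–Schwarz on the subset, and then on its complement, gives
$$(v_S-g)^2\le\frac{\sum_i(v_i-g)^2}{k-a-q},\qquad (v_S-\bar v)^2\le\frac{2a\sum_i(v_i-g)^2}{(k-2a)^2}.$$
Both bounds pass to the trimmed mean. Sum over coordinates and take expectations. For the second bound, also use (2) with $T=1$. ∎

Until the end of A.4, we condition on everything up to and including epoch $0$ of the audit. The center $c$ is then fixed, and the later correct reports keep their law. For a real random variable $X$, write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. Put
$$p(y)=P(\|V-c\|>y),\qquad \rho^2=\sigma^2+\|c-g\|^2\ \ge\ \int_0^\infty2y\,p(y)\,dy .$$
Let $N_t,\bar p,\bar Q_j$ be the versions of $\tilde N_t,\tilde p,\tilde Q_j$ computed from the correct reports. Since $|\tilde N_t-N_t|\le q$,
$$|\tilde p-\bar p|\le q/k,\qquad \bar Q_{j+q}\le\tilde Q_j\le\bar Q_{j-q}. \tag{3}$$

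For $\theta>0$, let $y_\theta=\inf\{y\ge0:p(y)\le\theta\}$. Then $p(y)>\theta$ exactly when $y<y_\theta$, and
$$y_\theta\le\frac\rho{\sqrt\theta},\qquad \Big\|\int_{y_\theta}^\infty\bar p(y)\,dy\Big\|_{L^2}\le\rho\Big(\sqrt\theta+\frac1{\sqrt{kT}}\Big). \tag{4}$$
The first bound is Markov's inequality. For the second, apply (2) to $h(v)=(\|v-c\|-y_\theta)_+$. Its mean is at most $\rho\sqrt\theta$ by Cauchy–Schwarz.

**Lemma 2.** Let $p=p(y)$, $N=N_1(y)$ and $1\le j\le k$.

1. $\Pr(N\ge j)\le(ekp/j)^j$.
2. If $j\ge2$ and $np\ge4j$, then $\Pr(N\ge j)\ge\frac12\min\{\frac12,\frac{kp}{16j}\}^j$.

*Proof.* Let $p_i=P_i(\|V-c\|>y)$, and let $e_j$ be the elementary symmetric polynomial. Maclaurin's inequality gives
$$\Pr(N\ge j)\le\mathbb E\binom Nj=\binom kj\frac{e_j(p_1,\dots,p_n)}{\binom nj}\le\binom kjp^j,$$
which proves the first claim.

For the second, let all $n$ workers draw their reports before the selection, and let $M$ be the number of outliers. Its mean is $np\ge8$ and its variance is at most $np$. By Chebyshev's inequality, $M\ge np/2$ with probability at least $1/2$.

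On this event, select the workers one at a time. Until $j$ outliers have been selected, the next worker is an outlier with conditional probability at least $(M-j)/n\ge p/4$. So the conditional probability of $N\ge j$ is at least $\Pr(\mathrm{Bin}(k,p/4)\ge j)$.

Split the binomial trials into $j$ blocks, each of size at least $k/(2j)$. Independently, each block contains a success with probability at least $1-e^{-kp/(8j)}\ge\min\{\frac12,\frac{kp}{16j}\}$. ∎

**Error decomposition.** Let
$$\tilde v(y)=\frac1{kT}\sum_{t=1}^T\sum_{i=1}^k\mathbf 1\{\|\tilde V_{t,i}-c\|>y\}\frac{\tilde V_{t,i}-c}{\|\tilde V_{t,i}-c\|},$$
and define $\bar v$ likewise from the correct reports. Then $\hat g=c+\int w\tilde v$, while the average of the correct reports is $\bar V=c+\int\bar v$. Also $\|\bar v\|\le\bar p$ and $\|\tilde v-\bar v\|\le\min\{2q/k,\tilde p+\bar p\}$. Hence
$$\|\hat g-\bar V\|\le R+D,\qquad R=\int_0^\infty(1-w)\,\bar p\,dy,\qquad D=\int_0^\infty w\min\Big\{\frac{2q}k,\ \tilde p+\bar p\Big\}dy. \tag{5}$$
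Here $R$ measures the honest contribution that is rejected, and $D$ measures the damage that is accepted.

## A.3 Rejected Honest Reports

**Lemma 3.** Suppose that $q=0$ or $k\ge4b$. Let $a\in\mathcal A$ with $a\ge q$, and let $m=2a+1$. Fix $y$ with $p=p(y)\ge q/k+16b/n$, and let $E$ be the event that test $a$ rejects $y$. Then
$$\|\bar p\,\mathbf 1_E\|_{L^2}\le C\,\frac mk\,T^{-1/m}.$$

*Proof.* On $E$ we have $\tilde p<m/k$, so $\bar p<2m/k$ by (3).

The event $E\cap\{\bar p>2p\}$ is therefore empty unless $p<m/k$. On this event, $\bar p\le2(\bar p-p)$. By (2), its contribution to $\mathbb E[\bar p^2\mathbf 1_E]$ is at most
$$\frac{4m}{k^2T}\le4\Big(\frac mk\Big)^2T^{-2/m}.$$

It remains to treat $E'=E\cap\{\bar p\le2p\}$. Put $\lambda=\min\{kp/m,1\}$ and $u=\lambda/512$, and note that $\lambda\ge q/m$. On $E'$ we have $\tilde p\le\min\{3p,m/k\}\le3\lambda m/k$. Consequently,
$$\bar p\le1024\,u\,\frac mk\quad\text{and}\quad\chi_a<u\qquad\text{on }E'. \tag{6}$$
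If $Tu^m\le1$, the first inequality finishes the proof. Assume from now on that $Tu^m>1$.

Let $m\le j\le J$. The hypotheses give $j+q\le k$, $j+q\le4a\le2m$, and $np\ge4(j+q)$. By Lemma 2,
$$\Pr(N\ge j+q)\ge\tfrac12(\lambda/32)^{j+q}.$$
The function $s\mapsto(s/32)^s$ decreases on $[0,\frac12]$ from $1$ to $1/8$. Taking $s=q/m\le\lambda$ gives $(\lambda/32)^q\ge8^{-m}\ge8^{-j}$. Thus $T\bar Q_{j+q}$ is binomial with mean
$$M_j\ge\tfrac12T(\lambda/256)^j=2^{j-1}Tu^j .$$

By (3) and (6), on $E'$ some $j$ satisfies both $\tau_j<u$ and $\bar Q_{j+q}<u^j$. Every $j$ with $\tau_j<u$ has $Tu^{2j-m}\ge1$; for $j=m$ this is our assumption. Hence $(Tu^j)^2\ge Tu^m$. For such $j$, the Chernoff bound gives
$$\Pr(\bar Q_{j+q}<u^j)\le e^{-M_j/8}\le\frac{128}{M_j^2}\le\frac{128\cdot4^{1-j}}{Tu^m}.$$
Summing over $j$,
$$\Pr(E')\le\frac C{Tu^m}\le\frac C{(Tu^m)^{2/m}}=\frac{CT^{-2/m}}{u^2}.$$
Multiplying by the bound on $\bar p^2$ from (6) proves the lemma. ∎

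**Lemma 4.** We always have $\|R\|_{L^2}\le C\rho\sqrt{b/k}$. If $q=0$ or $k\ge4b$, then also $\|R\|_{L^2}\le C\rho\sqrt{q/k+\varepsilon_T}$.

*Proof.* Suppose that $\theta\ge1/(kT)$, and that $\|(1-w(y))\bar p(y)\|_{L^2}\le C\theta$ for all $y<y_\theta$. Minkowski's inequality and (4) then give
$$\|R\|_{L^2}\le C\theta y_\theta+2\rho\sqrt\theta\le C\rho\sqrt\theta .$$

A rejection by test $a$ implies $\bar p\le(2a+1+q)/k\le4b/k$. So $\theta=b/k$ is always admissible.

For the second claim, take $\theta=q/k+16\varepsilon_T$ and $y<y_\theta$. A rejection by a test with $a<q$ implies $\bar p\le3q/k$. Lemma 3 applies to all the other tests. Since $\sum_{a\in\mathcal A}a\le3b$,
$$\|(1-w)\bar p\|_{L^2}\le\frac{3q}k+C\sum_{a\in\mathcal A}\frac ak\,T^{-1/(2a+1)}\le C\theta .\qquad∎$$

## A.4 Accepted Forged Reports

**Lemma 5.** Let $a\in\mathcal A$ with $a\ge q$, and let $m=2a+1$ and $\theta=m/(2ek)$. Then
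$$\frac mk\int_{y_\theta}^\infty\|\chi_a(y)\|_{L^2}\,dy\le C\rho\sqrt{\frac m{k-2b}} .$$

*Proof.* Put $\nu(y)=p(y)/\theta$, which is at most $1$ for $y\ge y_\theta$. For $m\le j\le J$ we have $j-a\ge m/2$. By (3), Lemma 2 and Jensen's inequality,
$$\mathbb E\tilde Q_j\le\nu^{j-a},\qquad \|\tilde Q_j^{1/j}\|_{L^2}\le\nu^{1-a/j}. \tag{7}$$
Since $\chi_a\le\tilde Q_m^{1/m}$, radii with $\nu=0$ contribute nothing. Split the remaining radii into the intervals
$$B_s=\{y\ge y_\theta:e^{-s-1}<\nu(y)\le e^{-s}\},\qquad s=0,1,2,\dots$$
Let $s_*=2(\ln T)/m$ and $I=J-2a=\min\{a,k-2a\}$. We find numbers $h_s$ such that $\|\chi_a\|_{L^2}\le e^{-s/2}h_s$ on $B_s$.

*Case $s\ge s_*$.* Since $\tilde Q_m$ is either zero or at least $1/T$,
$$\tilde Q_m^{2/m}\le T^{1-2/m}\tilde Q_m\le e^{as_*}\tilde Q_m .$$
By (7), $\mathbb E\chi_a^2\le e^{-s}e^{-a(s-s_*)}$. So we may take $h_s=e^{-(s-s_*)/2}$.

*Case $s<s_*$.* Use the quorum size $j=m+i$, where
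$$i=\min\Big\{I-1,\ \Big\lfloor\frac{m(s_*-s)}{4s_*}\Big\rfloor\Big\}.$$
Since $j\le J\le3m/2$,
$$1-\frac aj=\frac12+\frac{i+1}{2j}\ge\frac12+\min\Big\{\frac I{3m},\ \frac{s_*-s}{12s_*}\Big\}.$$
Moreover,
$$\tau_j\le\exp\Big(-\frac{s_*}{2(1+2i/m)}\Big)\le\exp\Big(-\frac{s_*}2+\frac{s_*i}m\Big)\le e^{-s/2}e^{-(s_*-s)/4}.$$
Use (7), the bound $\chi_a\le\tilde Q_j^{1/j}+\tau_j$, and $s(s_*-s)/s_*\ge\frac12\min\{s,s_*-s\}$. We may then take
$$h_s=e^{-sI/(3m)}+e^{-\min\{s,\,s_*-s\}/24}+e^{-(s_*-s)/4}.$$

Summing geometric series over both cases gives
$$\sum_sh_s^2\le\frac{Cm}I\le\frac{Ck}{k-2b}.$$
Each $B_s$ is an interval in $[0,\infty)$, so its length satisfies $|B_s|^2\le\int_{B_s}2y\,dy$. Therefore
$$\sum_s|B_s|^2e^{-s}\le e\int_0^\infty2y\,\nu(y)\,dy\le\frac{Ck\rho^2}m .$$
Applying Cauchy–Schwarz to $\sum_s|B_s|e^{-s/2}h_s$ finishes the proof. ∎

**Lemma 6.** $\|D\|_{L^2}\le C\rho\sqrt{q/(k-2b)}$.

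*Proof.* If $q=0$, then $D=0$. Otherwise choose $a\in\mathcal A$ with $q\le a\le2q$, so that $2q<m=2a+1\le5q$.

If $w(y)=1$, then test $a$ does not reject $y$. So either $\tilde p\le1536(m/k)\chi_a$ or $\tilde p\ge m/k$. In the latter case, (3) gives $\tilde p\le2\bar p$. Thus
$$w(\tilde p+\bar p)\le3\bar p+1536\,\frac mk\,\chi_a .$$
Let $\theta=m/(2ek)$. Bound the integrand of $D$ by $2q/k$ below $y_\theta$, and by the last display above $y_\theta$. By (4) and Lemma 5,
$$\|D\|_{L^2}\le\frac{2q\rho}{k\sqrt\theta}+3\rho\Big(\sqrt\theta+\frac1{\sqrt{kT}}\Big)+C\rho\sqrt{\frac m{k-2b}}\le C\rho\sqrt{\frac q{k-2b}} .\qquad∎$$

## A.5 Proofs of Theorems 1 and 2

**Audits.** By (2), $\mathbb E\|\bar V-g\|^2\le\sigma^2/(kT)$. By Lemma 1, we always have $\mathbb E\rho^2\le2k\sigma^2/(k-2b)$. If $q=0$ or $k\ge4b$, the same lemma gives $\mathbb E\rho^2\le3\sigma^2$.

Insert Lemmas 4 and 6 into (5), square, and average over epoch $0$. This gives
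$$\mathbb E\|\hat g-g\|^2\le\delta^2,$$
where $\delta^2=C\varepsilon_T\sigma^2$ if $q=0$, and $\delta^2=C\beta\sigma^2$ in general. The bound holds conditionally on everything that precedes the audit.

**Selection.** Let $Z$ be the largest absolute difference between the score of a candidate and its true gradient norm. By Markov's inequality, each audit errs by more than $s\delta$ with conditional probability at most $s^{-2}$. A median errs by that much only if more than half of its $r$ audits do. For $s\ge4$, a union bound gives
$$\Pr(Z>s\delta)\le(|\mathcal A|+1)\,2^rs^{-r}\le(4/s)^r\le(4/s)^3 .$$
Hence $\mathbb EZ^2\le48\delta^2$. Since $\|\nabla F(\hat x)\|\le\min_a\|\nabla F(x^{(a)})\|+2Z$, inequality (1) follows.

**Training.** The trimmed mean commutes with translations and scalar multiplication. Under the default schedule, the update is therefore $x_t=x_{t-1}-\eta G_t$, where $\eta=T^{-1/3}/L$. Here $G_t$ is the trimmed mean of $k$ stochastic gradients, of which at most $q$ have been replaced.

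If $q=0$, consider the run with $a=0$. By (2), $G_t$ is unbiased with variance at most $\sigma^2/k$. Smoothness gives
$$\mathbb EF(x_t)\le\mathbb EF(x_{t-1})-\frac\eta2\mathbb E\|\nabla F(x_{t-1})\|^2+\frac{L\eta^2\sigma^2}{2k}.$$
Telescoping,
$$\mathbb E\|\nabla F(x^{(0)})\|^2\le2L\Delta T^{-2/3}+\frac{\sigma^2}{kT^{1/3}}\le2L\Delta T^{-2/3}+\varepsilon_T\sigma^2 .$$

If $q\ge1$, consider a run with $a\in\mathcal A$ and $q\le a\le2q$. Since $\eta\le1/L$,
$$F(x_t)\le F(x_{t-1})-\frac\eta2\|\nabla F(x_{t-1})\|^2+\frac\eta2\|G_t-\nabla F(x_{t-1})\|^2 .$$
Telescoping and applying Lemma 1,
$$\mathbb E\|\nabla F(x^{(a)})\|^2\le2L\Delta T^{-2/3}+\frac{6ak}{(k-2a)^2}\sigma^2\le2L\Delta T^{-2/3}+C\beta\sigma^2 .$$
Substituting these bounds into (1) proves both theorems. ∎

## A.6 Proof of Theorem 3

We may reveal each epoch's multiset of samples to the server, since it can then simulate the reports. Accordingly, the attacker forges a report by replacing the underlying sample. We give one problem for each term of $\varepsilon_T$. The theorem follows by choosing the problem for the larger term.

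**The term $b/n$.** Let $b$ workers hold $z=1$, and let the others hold $z=0$. By poisoning these $b$ workers, an attacker reproduces this problem exactly from the problem in which all data are zero. There $\sigma=\Delta=0$, so security forces $\hat x=0$ almost surely.

On the original problem, $\sigma^2=\frac bn(1-\frac bn)$. The error is $(b/n)^2\ge(b/n)\sigma^2$, and $\Delta=\frac12(b/n)^2\le(b/n)\sigma^2$.

**Two distributions.** For the other term, put
$$u=\tfrac1{10}T^{-1/(2b+1)},\qquad p=\frac{ub}k,\qquad p'=6up,\qquad \ell=200K .$$
Let $Y=\min\{1/U,e^\ell\}$, where $U$ is uniform on $(0,1)$. Let $Y'$ be the minimum of two independent copies of $Y$. On $[1,e^\ell)$, their tails are $1/y$ and $1/y^2$. Therefore
$$\mathbb EY=1+\ell,\qquad \mathbb EY^2\le2e^\ell,\qquad \mathbb EY'\le2,\qquad \mathbb EY'^2=1+2\ell .$$
Define
$$P=(1-p)\delta_0+p\,\mathrm{Law}(Y),\qquad P'=(1-p')\delta_0+p'\,\mathrm{Law}(Y').$$
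In the first problem every worker samples from $P$, and in the second every worker samples from $P'$. Their means and variances satisfy
$$G:=\mu-\mu'\ge p(\ell-1),\qquad \mu'\le2p,\qquad \sigma^2\le2pe^\ell,\qquad \frac bk\sigma'^2\le6p^2(1+2\ell). \tag{8}$$
Cauchy–Schwarz gives $\mu^2\le p(\sigma^2+\mu^2)$. So the first problem has $\Delta\le p\sigma^2\le\varepsilon_T\sigma^2/10$.

**The attack.** Let $N\sim\mathrm{Bin}(k,p)$ and $N'\sim\mathrm{Bin}(k,p')$ count the nonzero samples in an epoch of the two problems. For $1\le j\le b$,
$$\Pr(N=b+j)\le(eu)^b\binom{k-b}jp^j(1-p)^{k-b-j}\le\Pr(N'=j). \tag{9}$$
The first inequality uses $\binom k{b+j}\le\binom kb\binom{k-b}j$. The second uses $p'^j\ge(6u)^bp^j$, the bound $(1-p')^{k-j}\ge2^{-b}(1-p)^{k-b-j}$, and $e\le3$.

By (9), we can couple the counts so that $N=b+j$ implies $N'=j$, for all $1\le j\le b$. Given the counts, generate the nonzero values as follows.

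- If $N=b+j$ with $1\le j\le b$, draw $b+j$ independent copies of $Y$ for the first problem. Take the first $j$ disjoint pairs of them, which is possible because $2j\le b+j$. Give the $j$ pairwise minima to the second problem.
- Otherwise, draw the two lists independently.

Given the counts, each list is i.i.d. with the required law. So both epochs have the correct marginal distributions.

When $b<N\le2b$, the first multiset is obtained from the second by replacing $b$ zeros. When $N\le b$ and $N'\le b$, the two multisets share $k-b$ zeros, so at most $b$ replacements again suffice. The remaining cases have probability at most
$$\Pr(N>2b)+\Pr(N'>b)\le(eu/2)^{2b+1}+(6eu^2)^{b+1}\le\frac{0.03}T. \tag{10}$$

On the second problem, the attacker samples the first multiset from its conditional law under this coupling. It presents that multiset whenever its budget allows. Over $T$ epochs, the server's view is then within total variation distance $0.03$ of its view on the first problem without attack.

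**The error.** Under this attack, security, (8) and Markov's inequality give
$$\Pr\big(|\hat x-\mu'|\ge G/2\big)\le\frac{4K(8+12\ell)}{(\ell-1)^2}<\frac14 .$$
So on the first problem without attack, $|\hat x-\mu'|<G/2$ with probability at least $0.72$. On this event $|\hat x-\mu|>G/2$. By (8),
$$\mathbb E(\hat x-\mu)^2\ge\frac{G^2}8\ge\frac{199^2}{16}e^{-\ell}p\sigma^2\ge200\,e^{-200K}\,\frac bk\,T^{-1/(2b+1)}\sigma^2 .$$
This proves the first statement.

**Unlimited local computation.** The problem for $b/n$ already has one data point per worker. For the other term, give worker $i$ a single point $z_i$, with $z_1,\dots,z_n$ drawn independently from $P$ or from $P'$. Local computation can then reveal nothing beyond $z_i$.

With probability at least $1-(kT)^2/n$, no worker is selected twice. Given this event, the revealed points are i.i.d. as above. The data are bounded, so the population mean and variance converge in $L^2$ to those of $P$ or $P'$ as $n\to\infty$.

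Use the same attack, and average the security bound over the population. All the probability estimates above then hold up to $o(1)$, uniformly over algorithms. Hence some fixed population has mean $\mu+o(1)$, variance $\sigma^2+o(1)$, and $\Pr(|\hat x-\mu'|<G/2)\ge1/2$ without attack. For large $n$, the slack in the constants absorbs the $o(1)$ terms. ∎

## A.7 Proof of Remark 3

The attack for $b/n$ already uses fixed workers. For the other term, $T\ge(2b)^{2b+1}$ gives $kp\le1/20$ and $2p'\le0.6p$.

Now let $N'\sim\mathrm{Bin}(k-b,p')$ count the nonzero samples of the $k-b$ honest workers. Inequalities (9) and (10) remain valid. The poisoned workers produce the epochs with $b<N\le2b$ exactly as before, by adding $b$ values.

In all other epochs with $N'\ge1$, they submit zeros. For $1\le j\le b$, we have $\mathrm{Law}(Y')\le2\,\mathrm{Law}(Y)$ as measures, and
$$2^j\Pr(N'=j)\le0.6\binom kjp^j\le\Pr(N=j).$$
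So these epochs do not exceed the target law on multisets with $j$ nonzero values.

The part of the target law on $\{1\le N\le b\}$ that is still missing has mass at most $kp\le1/20$. The poisoned workers generate it in epochs with $N'=0$, which have probability at least $19/20$. In the rest of those epochs they submit zeros. The total variation distance per epoch is again bounded by (10), and the remainder of the proof is unchanged. ∎
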